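\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc Large and moderate deviations principles for smoothing splines, and the optimal error exponent in multivariate regression}

\vspace{0.8cm}
{\bf Abstract:}\ \parbox[t]{10.5cm}{\small
We establish a large deviations principle for smoothing splines with random design, in any dimension, under the sole bandwidth conditions $h_n\to0$ and $nh_n^d\to\infty$. Thin-plate splines and ridge regression with Sobolev kernels of integer order are included. The rate function is good and has an explicit variational form. The moderate deviations of a spline are those of the Nadaraya-Watson estimator built on Silverman's equivalent kernel. Its large deviations are not: for order $m\geq2$, the exponent of that kernel estimator stays bounded as the error $s$ grows, while that of the spline tends to infinity, like $|s|^{d/m}$ for Gaussian noise. Finally, for Gaussian noise and random design, we compute the best error exponent that any estimator can achieve over Sobolev balls of growing radius. A spline with a nonrandom smoothing parameter attains it exactly.}
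\end{center}

\vspace{0.5cm}
\noindent{\bf AMS Subj. Classification:} 62G08, 60F10, 62C20\\
{\bf Key words and phrases:} Smoothing spline; Kernel ridge regression; Equivalent kernel; Large deviations principle; Moderate deviations principle; Minimax error exponent

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $\R^d\times\R^q$. We write $g$ for the density of $X$ and $r(x)=\E(Y|X=x)$ for the regression function. This paper determines the exponential rate at which a smoothing spline misses $r(x)$ by a fixed amount. It also shows that, for Gaussian noise, no estimator has a better rate over Sobolev balls.

We use the following terminology. A sequence $(Z_n)$ in a Polish space satisfies a large deviations principle (LDP) with speed $\nu_n\to\infty$ and lower semicontinuous rate function $I$ if, for all Borel sets $A$,
\[
-\inf_{\mathring A}I\leq\liminf_{n\to\infty}\nu_n^{-1}\log\Prb[Z_n\in A]\leq\limsup_{n\to\infty}\nu_n^{-1}\log\Prb[Z_n\in A]\leq-\inf_{\overline A}I.
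\]
The rate function is good if its level sets are compact. A LDP for $(v_nZ_n)$, where $v_n\to\infty$, is called a moderate deviations principle (MDP).

The Nadaraya-Watson estimator with kernel $K$ and bandwidth $h_n$ is
\[
r_n(x)=\sum_{i=1}^nY_iK\Big(\frac{x-X_i}{h_n}\Big)\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).
\]
Its large deviations were obtained by Louani \cite{lou} and Joutard \cite{jou} for $d=q=1$, by Mokkadem, Pelletier and Thiam \cite{mpt} in the multivariate case, and by Louani and Ould Maouloud \cite{lom} for functional data. The results of \cite{mpt} raise two questions. First, the rate function found there never exceeds the cost of making both sums vanish. This cost is finite for compactly supported kernels, and the exponent also saturates for every kernel that changes sign (Proposition \ref{nw} below). Is there a smoother of high order without this defect? Second, rate functions are used in \cite{mpt} to decide which of two estimators is more concentrated around $r(x)$. Which estimator is the most concentrated of all?

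Smoothing splines answer both questions. Fix an integer $m>d/2$ and weights $\kappa_0,\ldots,\kappa_{m-1}\geq0$, $\kappa_m=1$. The spline $\hat r_n$ is the function $\varphi:\R^d\to\R^q$ that minimizes
\begin{equation}\label{spline}
\frac1n\sum_{i=1}^n|Y_i-\varphi(X_i)|^2+h_n^{2m}\mathcal P(\varphi),\qquad\mathcal P(\varphi)=\sum_{k=0}^m\kappa_k\int_{\R^d}|\nabla^k\varphi|^2.
\end{equation}
When $\kappa_k=0$ for $k<m$, this is the natural smoothing spline if $d=1$ and the thin-plate spline if $d\geq2$ (see Wahba \cite{wah}). When $\kappa_k=\binom mk$, it is kernel ridge regression with the Mat\'ern kernel of smoothness $m-d/2$. Silverman \cite{sil} showed that a spline behaves to first order like a kernel smoother. In our notation the equivalent kernel is
\begin{equation}\label{silverman}
K_x(z)=\frac1{(2\pi)^d}\int_{\R^d}\frac{e^{i\langle\omega,z\rangle}}{1+|\omega|^{2m}/g(x)}\,d\omega.
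\end{equation}
This approximation was refined by Nychka \cite{nyc} and, for random designs, by Eggermont and LaRiccia \cite{egg}. Exponential inequalities for splines are given by Yang, Shang and Cheng \cite{ysc}, and the asymptotics of linear functionals of kernel ridge regression by Tuo and Zou \cite{tuo}. Such results rest on the design being well spread, which is false under a large deviation. We know of no earlier LDP for $\hat r_n(x)$ with a random design.

Our first aim is to prove one. Set $\Lambda_x(u)=\log\E(e^{\langle u,Y-r(x)\rangle}|X=x)$ and, for $\zeta,\eta\in\R^q$,
\begin{equation}\label{lagr}
L_x(\zeta,\eta)=\sup_{u\in\R^q}\Big\{\langle u,\eta\rangle+g(x)\big(1-e^{\Lambda_x(u)-\langle u,\zeta\rangle}\big)\Big\}.
\end{equation}
We show that $(\hat r_n(x)-r(x))$ satisfies a LDP with speed $(nh_n^d)$ and good rate function
\begin{equation}\label{rate}
J_x(s)=\inf\Big\{\int_{\R^d}L_x\big(\phi,(-\Delta)^m\phi\big)\,dz:\ \phi\in H^m,\ (-\Delta)^m\phi\in L^1_{\rm loc},\ \phi(0)=s\Big\}.
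\end{equation}
We then locate the point at which the equivalent kernel stops describing the spline. It gives the right rate function for moderate deviations, but not for large ones.

Our second aim is optimality. For Gaussian noise and deterministic designs, Korostelev \cite{kor} found minimax error exponents over Lipschitz and H\"older classes. For a given design, splines are minimax among linear estimators over Sobolev balls, with a smoothing parameter that may depend on the design (Li \cite{li}, Donoho \cite{don}). With a random design, large errors are produced jointly by the noise and by a thinning of the design near $x$, and the exponent is no longer a quadratic functional. We compute it exactly. We also prove that one nonrandom smoothing parameter attains it, although the spline must then cope with all atypical designs at once.

As in \cite{mpt}, we start from a joint LDP for a numerator and a denominator. Here these are two random measures on $\R^d$, and division is replaced by the solution of an elliptic equation of order $2m$ whose potential is the empirical design. The main difficulty is that this solution depends on all the data, while the design may have holes. We localize it by combining the hole-filling device of Widman \cite{wid} with a Peierls estimate.

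Section 2 contains the statements and Section 3 their proofs.

\section{Assumptions and Main Results}

The following notation is used throughout.
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm and $\lambda$ is the Lebesgue measure. Integrals without a domain are over $\R^d$.
\item $\nabla^k\varphi$ is the tensor of all partial derivatives of order $k$. We set $\cE(\varphi,w)=\int\langle\nabla^m\varphi,\nabla^mw\rangle$ and $\cE(\varphi)=\cE(\varphi,\varphi)$.
\item $H^m$ is the Sobolev space on $\R^d$, of scalar or $\R^q$-valued functions. Its elements are bounded and continuous because $2m>d$.
\item $\Pi$ is the space of polynomials of degree less than $m$.
\item $C(\R^d,\R^q)$ has the topology of locally uniform convergence.
\end{itemize}
The minimum in \eqref{spline} is taken over the $\varphi\in H^m_{\rm loc}$ with $\mathcal P(\varphi)<\infty$. For $n\geq\dim\Pi$, the minimizer almost surely exists and is unique.

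\subsection{Large and moderate deviations principles for the smoothing spline}

We need the following assumptions.
\begin{description}
\item (A1) $X$ is bounded, and $g$ is bounded, continuous at $x$ and positive at $x$.
\item (A2) For every $u\in\R^q$, the function $t\mapsto g(t)\E(e^{\langle u,Y\rangle}|X=t)$ is bounded, and it is continuous at $x$.
\item (A3) $h_n\to0$ and $nh_n^d\to\infty$.
\end{description}
Assumptions (A2) and (A3) are those made in \cite{mpt} for the Nadaraya-Watson estimator. Under (A2), the function $t\mapsto g(t)\E(e^{c|Y|}|X=t)$ is bounded for every $c$. Moreover, the conditional laws of $Y$ converge weakly as $t\to x$, so that $r$ and $t\mapsto\Sigma_t={\rm Var}(Y|X=t)$ are continuous at $x$. No lower bound on $g$ is required away from $x$.

For $\phi\in C(\R^d,\R^q)$, set
\[
I_x(\phi)=\int L_x\big(\phi,(-\Delta)^m\phi\big)\,dz\quad\mbox{if }\phi\in H^m\mbox{ and }(-\Delta)^m\phi\in L^1_{\rm loc},
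\]
and $I_x(\phi)=\infty$ otherwise.

\begin{theo}\label{ldp}{\bf (Local and pointwise LDP for the smoothing spline)}\\
Let (A1)-(A3) hold and let $x_n\to x$. Then the functions $z\mapsto\hat r_n(x_n+h_nz)-r(x)$ satisfy a LDP in $C(\R^d,\R^q)$ with speed $(nh_n^d)$ and good rate function $I_x$. In particular, $(\hat r_n(x)-r(x))$ satisfies a LDP with the same speed and with the good rate function $J_x$ of \eqref{rate}, which vanishes only at $0$.
\end{theo}

\paragraph{Comments.}
\begin{description}
\item 1) The upper and lower bounds have the same rate function, and no analogue of Condition (C) of \cite{mpt} is needed.
\item 2) $L_x(\zeta,0)$ is the value at $r(x)+\zeta$ of the rate function of \cite{mpt}, when $K$ is the indicator of a set of measure one. It is at most $g(x)$. The second argument of $L_x$ accounts for the force that the data must exert to bend the spline.
\end{description}

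\begin{cor}\label{unif}{\bf (Uniform large deviations)}\\
Let (A1) and (A2) hold at every point of a compact set $\mathcal C$. Assume that $h_n\to0$ and $nh_n^d/|\log h_n|\to\infty$. For $\delta>0$, set $p_n=\Prb[\sup_{\mathcal C}|\hat r_n-r|\geq\delta]$. Then
\[
-\inf_{x\in\mathcal C,\,|s|>\delta}J_x(s)\leq\liminf_{n\to\infty}\frac{\log p_n}{nh_n^d}\leq\limsup_{n\to\infty}\frac{\log p_n}{nh_n^d}\leq-\inf_{x\in\mathcal C,\,|s|\geq\delta}J_x(s).
\]
\end{cor}

Two more assumptions are needed for moderate deviations.
\begin{description}
\item (A4) $r$ is of class $C^{2m}$ near $x$, and $\Sigma_x$ is invertible.
\item (A5) $v_n\to\infty$, $nh_n^d/v_n^2\to\infty$ and $v_nh_n^{2m}\to0$.
\end{description}

\begin{theo}\label{mdp}{\bf (Pointwise MDP for the smoothing spline)}\\
Under (A1)-(A5), $(v_n(\hat r_n(x)-r(x)))$ satisfies a LDP with speed $(nh_n^d/v_n^2)$ and good rate function
\[
G_x(s)=\frac{g(x)}{2\int K_x^2}\,s^T\Sigma_x^{-1}s.
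\]
\end{theo}

This is the rate function obtained in \cite{mpt} for the Nadaraya-Watson estimator, evaluated at the kernel \eqref{silverman}.

\subsection{Comparison with the equivalent kernel}

Since $J_x$ is good, $J_x(s)\to\infty$ as $|s|\to\infty$. Kernel estimators of high order behave differently.

\begin{prop}\label{nw}
Let (A1)-(A3) hold with $\Sigma_x\neq0$. Let $K$ be bounded and integrable, with $\int K=1$ and $\lambda\{K<0\}>0$. Then
\[
\inf_{\delta>0}\ \liminf_{n\to\infty}\frac1{nh_n^d}\log\Prb\big[|r_n(x)-r(x)|>\delta\big]>-\infty.
\]
\end{prop}

For $m\geq2$, the kernel $K_x$ is bounded and rapidly decreasing, and $\int|z|^2K_x(z)dz=0$, so that Proposition \ref{nw} applies to it. Thus, for every nondegenerate noise law satisfying (A2), errors beyond a large enough level are exponentially less likely for the spline than for its equivalent Nadaraya-Watson estimator. For Gaussian noise, the growth of $J_x$ can be found exactly.

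\begin{theo}\label{growth}{\bf (Growth of the rate function)}\\
Let (A1) and (A2) hold, and let the law of $Y$ given $X=x$ be Gaussian with covariance $\sigma^2{\rm Id}$, $\sigma>0$. Then
\begin{equation}\label{ac}
\lim_{|s|\to\infty}\frac{J_x(s)}{|s|^{d/m}}=\inf\Big\{\frac2{\sigma^2}\cE(\varphi)+g(x)\lambda\{\varphi\neq0\}:\ \varphi\in H^m\mbox{ scalar},\ \varphi(0)=1\Big\},
\end{equation}
and this limit is positive and finite.
\end{theo}

The right-hand side is a free boundary problem of Alt-Caffarelli type \cite{alt}. The proof exhibits an asymptotically optimal strategy. The design leaves empty a region of diameter of order $h_n|s|^{1/m}$, except for a small cluster at $x$ whose mean response is about $r(x)+2s$. A similar balance between volume and energy governs the Wiener sausage asymptotics of Donsker and Varadhan \cite{dv}. When $d<m$, \eqref{ac} also shows that $J_x$ is not convex.

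\paragraph{Example 1: Cubic spline.}
Let $d=1$ and $m=2$. At a non-isolated zero of $\varphi$, both $\varphi$ and $\varphi'$ vanish, so $\varphi$ may be replaced by $0$ beyond that point. It is therefore enough to consider functions clamped at the ends of an interval $[-l_1,l_2]$, of length $l$. Their least energy is $3l^3/(l_1l_2)^3\geq192/l^3$, with equality when $l_1=l_2$. Optimizing in $l$ gives
\[
J_x(s)\sim\frac43\Big(\frac{1152\,g(x)^3}{\sigma^2}\Big)^{1/4}|s|^{1/2}.
\]

\subsection{The optimal error exponent}

We now consider the model
\begin{equation}\label{model}
Y=r(X)+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2{\rm Id})\mbox{ independent of }X,
\end{equation}
where $r$ ranges over the Sobolev ball $\mathcal F_n=\{r\in H^m_{\rm loc}:\cE(r)\leq\rho_n^2\}$. We let $\rho_n\to\infty$, since this is the regime in which a fixed error level calls for a vanishing bandwidth. Equivalently, the ball is fixed and the noise and error levels are both of order $1/\rho_n$. Set $\gamma=d/(2m-d)$ and, for $\delta>0$,
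\begin{equation}\label{theta}
\Theta(\delta)=\inf\Big\{\cE(\varphi)^\gamma\int\big(1-e^{-\varphi^2/2\sigma^2}\big)dz:\ \varphi\in H^m\mbox{ scalar},\ \varphi(0)=\delta\Big\}.
\end{equation}
The product in \eqref{theta} is invariant under dilations of $z$.

\begin{theo}\label{minimax}{\bf (Exact optimality of the smoothing spline)}\\
Let (A1) hold at every point of a nonempty compact set $\mathcal C$, and set $g_0=\min_{\mathcal C}g$. Assume that $\rho_n\to\infty$ and $n\rho_n^{-2\gamma}\to\infty$. If $\mathcal C$ is not a single point, assume also that $n\rho_n^{-2\gamma}/\log\rho_n\to\infty$. Then, for every $\delta>0$, we have $0<\Theta(\delta)<\infty$ and
\[
\lim_{n\to\infty}\frac{\rho_n^{2\gamma}}n\log\,\inf_{\tilde r_n}\,\sup_{r\in\mathcal F_n}\Prb_r\Big[\sup_{\mathcal C}|\tilde r_n-r|\geq\delta\Big]=-g_0\Theta(\delta),
\]
where the infimum is over all estimators. The same limit is attained by the spline \eqref{spline} with $\kappa_0=\cdots=\kappa_{m-1}=0$ and
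\begin{equation}\label{tuning}
h_n^{2m}=2\gamma\sigma^2g_0\Theta(\delta)\,\rho_n^{-2\gamma-2}.
\end{equation}
\end{theo}

\paragraph{Comments.}
\begin{description}
\item 1) $\Theta$ is a Hellinger modulus in the sense of Donoho and Liu \cite{dl}, and the lower bound is their two-point argument. The substance of Theorem \ref{minimax} is that a spline reaches this bound with no loss in the constant, for every $\delta$, $d$, $m$ and $q$.
\item 2) The choice \eqref{tuning} depends on $\delta$, $\sigma$, $g_0$ and $\rho_n$. We make no claim about adaptation to these quantities.
\end{description}

\paragraph{Example 2: Linear spline.}
Let $d=m=1$, so that $\gamma=1$, and set $W(t)=1-e^{-t^2/2\sigma^2}$. By the Cauchy-Schwarz inequality, the product in \eqref{theta} is at least $(\int|\varphi'|\sqrt{W(\varphi)})^2$, with equality when $|\varphi'|=\sqrt{W(\varphi)}$. Hence
\[
\Theta(\delta)=4\Big(\int_0^\delta\sqrt{1-e^{-t^2/2\sigma^2}}\,dt\Big)^2.
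\]
For small $\delta$ this is equivalent to $\delta^4/2\sigma^2$, and errors are caused by the noise. For large $\delta$ it is equivalent to $4\delta^2$, and errors are caused by a gap in the design.

\section{Proofs}

All the theorems are derived from one proposition. Write $h=h_n$, $N=nh^d$ and $g_x=g(x)$, and let $x_n\to x$. We treat three cases together, each with a factor $v_n\geq1$ and a centring function $\bar r_n$.
\begin{description}
\item (L) (A1)-(A3) hold, $v_n=1$, and $\bar r_n=\bar r$ is a fixed compactly supported $C^{2m}$ function equal to the constant $r(x)$ near $x$.
\item (M) (A1)-(A5) hold, and $\bar r_n=\bar r$ is a fixed compactly supported $C^{2m}$ function equal to $r$ near $x$.
\item (O) (A1) and (A3) hold, $v_n=1$, and $\kappa_k=0$ for $k<m$. The $n$-th sample follows \eqref{model} with regression function $\bar r_n$, and $\nabla^m[\bar r_n(x_n+h\,\cdot)]$ converges weakly in $L^2$ to some $F$.
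\end{description}
Everything below remains valid when $n$ runs through a subsequence. Set $\nu_n=N/v_n^2$, $z_i=(X_i-x_n)/h$, $\varepsilon_i=Y_i-\bar r_n(X_i)$, and
\[
\phi_n=v_n(\hat r_n-\bar r_n)(x_n+h\,\cdot),\qquad\alpha_n=\frac1N\sum_{i=1}^n\delta_{z_i},\qquad\beta_n(w)=\frac{v_n}N\sum_{i=1}^n\langle\varepsilon_i,w(z_i)\rangle,
\]
\[
\cE_n(\phi,w)=\sum_{k=0}^m\kappa_kh^{2(m-k)}\int\langle\nabla^k\phi,\nabla^kw\rangle,\qquad D_n(w)=v_n\cE_n\big(\bar r_n(x_n+h\,\cdot),w\big).
\]
After a change of variables, the Euler equation of \eqref{spline} reads
\begin{equation}\label{euler}
\cE_n(\phi_n,w)+\int\langle\phi_n,w\rangle\,d\alpha_n=\beta_n(w)-D_n(w)\qquad\mbox{whenever }\cE_n(w,w)<\infty.
\end{equation}

For an integer $R\geq1$, let $B_R=[-R,R)^d$. For a linear form $T$, let $\|T\|_R$ be its norm on $H^m_0(B_R)$. In cases (L) and (M), an integration by parts gives
\[
D_n(w)=v_nh^{2m}\sum_{k=0}^m\kappa_k\int\big\langle((-\Delta)^k\bar r)(x_n+hz),w(z)\big\rangle\,dz.
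\]
Set $D=0$ in these two cases, and $D(w)=\int\langle F,\nabla^mw\rangle$ in case (O). In all three cases,
\begin{equation}\label{bias}
\|D_n\|_R\leq CR^d,\qquad|D_n(w)|\leq Cv_n\cE_n(w,w)^{1/2},\qquad v_n\leq Ch^{-2m},
\end{equation}
and $D_n(w)\to D(w)$ for $w\in C_c^\infty$. The second bound holds because the $\cE_n$-energy of $\bar r_n(x_n+h\,\cdot)$ equals $h^{2m-d}\mathcal P(\bar r_n)$, which is bounded. Here and below, $c$ and $C$ are positive constants that do not depend on $n$ or $R$.

For $(u,v)\in\R^q\times\R$, set
\[
\psi(u,v)=\begin{cases}g_x\big(e^{v+\Lambda_x(u)}-1\big)&\mbox{in cases (L) and (O),}\\ g_x\big(v+\frac12u^T\Sigma_xu\big)&\mbox{in case (M),}\end{cases}
\]
where $\Lambda_x(u)=\sigma^2|u|^2/2$ in case (O). Let $\psi^*$ be the Fenchel-Legendre transform of $\psi$. For measurable $b:\R^d\to\R^q$ and $a:\R^d\to\R$, set
\[
H(b,a)=\int\psi^*(b(z),a(z))\,dz.
\]
The function $\psi$ is smooth, convex and nondecreasing in $v$, with $\psi(0)=0$ and $\nabla\psi(0)=(0,g_x)$. Hence $\psi^*(b,a)\geq c\min(t,t^2)$ with $t=|(b,a-g_x)|$, and $\psi^*(b,a)=\infty$ for $a<0$. It follows that
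\begin{equation}\label{finite}
H(b,a)<\infty\quad\Longrightarrow\quad a\geq0\mbox{ a.e.},\quad a-g_x\in L^1+L^2,\quad b\in L^1+L^2.
\end{equation}
We say that $\phi$ has polynomial growth if $\|\phi\|_{H^m(B_R)}$ is bounded by a polynomial in $R$.

\begin{prop}\label{master}
The following holds in each of the cases (L), (M) and (O).
\begin{description}
\item i) Let $H(b,a)<\infty$. Then $\cE(\phi)+\int a|\phi|^2$ lies between two positive multiples of $\|\phi\|_{H^m}^2$ for all $\phi\in H^m_{\rm loc}$. The equation
\begin{equation}\label{limit}
\cE(\phi,w)+\int a\langle\phi,w\rangle=\int\langle b,w\rangle-D(w),\qquad w\in C_c^\infty,
\end{equation}
has exactly one solution $S(b,a)$ of polynomial growth. This solution belongs to $H^m$ and satisfies \eqref{limit} for all $w\in H^m$.
\item ii) $(\phi_n)$ satisfies a LDP in $C(\R^d,\R^q)$ with speed $(\nu_n)$ and good rate function $\phi\mapsto\inf\{H(b,a):S(b,a)=\phi\}$. The infimum is attained when it is finite.
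\end{description}
\end{prop}

The proof uses four lemmas. A {\em cell} is a cube $j+[0,1)^d$ with $j\in\mathbb Z^d$. Given a Radon measure $\alpha\geq0$, a cell $Q$ is {\em good} if
\[
\frac{g_x}2\int_QP^2dz\leq\int_QP^2d\alpha\leq2g_x\int_QP^2dz\qquad\mbox{for all }P\in\Pi.
\]
A {\em path} is a sequence of distinct cells in which the closures of consecutive cells meet. A number $R\in\{2,4,8,\ldots\}$ is {\em insulating} if every path from $B_R$ to the complement of $B_{2R}$ contains at least $R/2$ good cells of $B_{2R}\setminus B_R$. The energy of a function $\phi$ in a set $A$ is
\[
e(A)=\int_A|\nabla^m\phi|^2dz+\int_A|\phi|^2d\alpha.
\]

\begin{lem}\label{decay}{\bf (Decay of the energy)}\\
There exist $C$ and $\vartheta\in(0,1)$, depending only on $d$, $m$ and $g_x$, with the following properties.
\begin{description}
\item i) If $Q$ is good, then $\|\phi\|^2_{H^m(Q)}\leq Ce(Q)$. If $B_R$ contains a good cell, then
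\begin{equation}\label{box}
\sup_{B_R}|\phi|+\|\phi\|_{H^m(B_R)}\leq CR^{3m}e(B_R)^{1/2}.
\end{equation}
\item ii) Let $R$ be insulating, let $t_0,\ldots,t_{m-1}\in[0,1]$ and $t_m=1$. Suppose that
$\sum_kt_k\int\langle\nabla^k\phi,\nabla^kw\rangle+\int\langle\phi,w\rangle d\alpha=T(w)$ for all $w\in H^m_0(B_{2R})$. Then
\begin{equation}\label{hole}
e(B_R)\leq\vartheta^{R/2}e(B_{2R})+CR^{3m}\|T\|_{2R}\,e(B_{2R})^{1/2}.
\end{equation}
\end{description}
\end{lem}

Since $\Pi$ is finite-dimensional, there is $\eta_0\in(0,g_x]$ such that $Q=j+[0,1)^d$ is good as soon as
\begin{equation}\label{crit}
\Big|\int_Q(z-j)^\mu\,d\alpha-g_x\int_Q(z-j)^\mu\,dz\Big|\leq\eta_0\quad\mbox{for all multi-indices }|\mu|\leq2m-2.
\end{equation}
Choose $\delta_0>0$ such that $|g-g_x|\leq\eta_0/2$ on the cube $x+[-3\delta_0,3\delta_0]^d$ and, in case (M), $\bar r=r$ on this cube. Let $R_n$ be the largest power of $2$ with $hR_n\leq\delta_0$. For large $n$, the cube contains $x_n+hB_{2R_n}$.

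\begin{lem}\label{peierls}{\bf (Probability of insulation)}\\
For $n$ large enough and every $R\in\{2,4,\ldots,R_n\}$, the probability that $R$ is not insulating for $\alpha_n$ is at most $e^{-cNR}$.
\end{lem}

\begin{lem}\label{tight}{\bf (Polynomial growth)}\\
Set $p=2d+10m$. For every $A>0$, there exist a constant $C_A$ and events $\Omega_n$ such that, for $n$ large enough, $\Prb[\Omega_n^c]\leq e^{-A\nu_n}$ and, on $\Omega_n$,
\[
\|\phi_n\|_{H^m(B_R)}+\alpha_n(B_R)\leq C_AR^p\qquad\mbox{for }1\leq R\leq R_n.
\]
\end{lem}

Fix a subspace $\mathcal W_0\subset C_c^\infty(\R^d)$ of countable dimension such that, for each $R$, $\mathcal W_0\cap C_c^\infty(\mathring B_R)$ is dense in $C_c^\infty(\mathring B_R)$ for the $C^m$ norm. Let $\mathcal X$ be the space of linear forms on $\mathcal W=\mathcal W_0^q\times\mathcal W_0$, with the topology of pointwise convergence. It is isomorphic to $\R^{\mathbb N}$, hence Polish. A pair $(b,a)\in L^1_{\rm loc}$ is identified with the form $(u,v)\mapsto\int(\langle b,u\rangle+av)$, and we set $H=\infty$ on the other elements of $\mathcal X$.

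\begin{lem}\label{data}{\bf (LDP for the sequence \boldmath$(\beta_n,\alpha_n)$)}\\
The forms $\Xi_n(u,v)=\beta_n(u)+\int v\,d\alpha_n$ satisfy a LDP in $\mathcal X$ with speed $(\nu_n)$ and good rate function $H$.
\end{lem}

The lemmas are proved in Section 3.1 and Proposition \ref{master} in Section 3.2. Section 3.3 deals with Theorems \ref{ldp} and \ref{mdp} and Corollary \ref{unif}, Section 3.4 with Theorems \ref{growth} and \ref{minimax}, and Section 3.5 with Proposition \ref{nw}.

\subsection{Proof of Lemmas \ref{decay}--\ref{data}}

\subsubsection{Proof of Lemma \ref{decay}}

i) We may argue coordinate by coordinate. The Poincar\'e and Sobolev inequalities provide $P\in\Pi$ such that
\begin{equation}\label{poinc}
\sup_Q|\phi-P|+\|\phi-P\|_{H^m(Q)}\leq C\|\nabla^m\phi\|_{L^2(Q)}.
\end{equation}
If $Q$ is good, then $\alpha(Q)\leq2g_x$, and therefore
\[
\|P\|_{H^m(Q)}^2\leq C\int_QP^2d\alpha\leq C\int_Q\phi^2d\alpha+C\sup_Q|\phi-P|^2\leq Ce(Q).
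\]
This proves the first assertion.

By the Poincar\'e inequality on $B_R$, there is $P'\in\Pi$ with $\|\phi-P'\|_{H^m(B_R)}\leq CR^me(B_R)^{1/2}$. On a good cell $Q\subset B_R$, the first assertion then gives $\|P'\|_{H^m(Q)}\leq CR^me(B_R)^{1/2}$. Since $P'$ has degree less than $m$, we have $\|P'\|_{H^m(B_R)}\leq CR^{m-1+d/2}\|P'\|_{H^m(Q)}$. As $d/2<m$, this bounds the $H^m$ norm in \eqref{box}. The supremum is bounded by applying the Sobolev inequality in each cell.

ii) For a cell $Q$, let $\ell(Q)$ be the least number of good cells of $B_{2R}\setminus B_R$ in a path that starts in $B_R$ and ends at $Q$, the cell $Q$ being counted. Let $\Gamma_k$ be the union of the cells with $\ell\leq k$, and let $S_k$ be the union of the other cells that touch $\Gamma_k$. Since $R$ is insulating, $B_R\subset\Gamma_k\subset B_{2R}$ for $0\leq k<R/2$.

Every cell $Q$ of $S_k$ is a good cell of $B_{2R}\setminus B_R$. Otherwise, adding $Q$ to an optimal path that ends at a neighbour in $\Gamma_k$ would give $\ell(Q)\leq k$. The same extension shows that $\Gamma_k\cup S_k\subset\Gamma_{k+1}\cap B_{2R}$.

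Let $\chi$ be the indicator of the $1/2$-neighbourhood of $\Gamma_k$ for the sup-norm, mollified at scale $1/4$. Then $0\leq\chi\leq1$, $\chi=1$ near $\Gamma_k$, and $\chi$ is supported in the interior of $\Gamma_k\cup S_k$. Its derivatives up to order $m$ are bounded by a constant. We take $w=\chi\phi$ in the equation. The set $\Gamma_k$ contributes at least $e(\Gamma_k)$ to the left-hand side. The set $S_k$ contributes at least $-C\|\phi\|^2_{H^m(S_k)}$, which is at least $-C_1e(S_k)$ by i). By \eqref{box},
\[
|T(\chi\phi)|\leq\tau:=CR^{3m}\|T\|_{2R}\,e(B_{2R})^{1/2}.
\]
Thus $e(\Gamma_k)\leq C_1e(S_k)+\tau$. Adding $C_1e(\Gamma_k)$ to both sides and setting $\vartheta=C_1/(1+C_1)$, we get
\[
e(\Gamma_k)\leq\vartheta\,e(\Gamma_{k+1}\cap B_{2R})+\tau.
\]
Iterating over $k=0,\ldots,R/2-1$ gives \eqref{hole}. $\blacksquare$

\subsubsection{Proof of Lemma \ref{peierls}}

Fix $k$ distinct cells of $B_{2R_n}$. If none of them is good, then \eqref{crit} fails on each of them. Hence $\int v\,d\alpha_n-g_x\int v\geq k\eta_0$ for a function $v$ that equals some $\pm(z-j)^\mu$ on each of these cells and vanishes elsewhere. There are at most $C^k$ such functions, and $|v|\leq1$. For $0<t\leq1$, we have $e^{tv}-1\leq tv+t^2v^2$, so that
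\[
\log\E\,e^{tN\int v\,d\alpha_n}\leq N\int(e^{tv(z)}-1)g(x_n+hz)\,dz\leq N\Big(tg_x\int v+\frac{tk\eta_0}2+2g_xt^2k\Big).
\]
We take $t=\eta_0/(8g_x)$. By Markov's inequality, the probability that none of the $k$ cells is good is at most $(Ce^{-c_1N})^k$, with $c_1=\eta_0^2/(32g_x)$.

A path that crosses $B_{2R}\setminus B_R$ has $R$ consecutive cells in this set. If $R$ is not insulating, there is thus a path of $R$ cells in $B_{2R}$ among which $R/2$ are not good. This has probability at most
\[
(4R)^d\,3^{dR}\,2^R\,(Ce^{-c_1N})^{R/2}.
\]
The lemma follows because $N\to\infty$. $\blacksquare$

\subsubsection{Proof of Lemma \ref{tight}}

We first show that, for $R\leq2R_n$,
\begin{equation}\label{mgf}
\E\,e^{N\alpha_n(B_R)}\leq e^{CNR^d},\qquad\E\,e^{\nu_n\|\beta_n\|_R}\leq2e^{C\nu_nR^d}.
\end{equation}
The first bound holds because $g$ is bounded. For the second one, let $\xi_i$ be the form $w\mapsto\langle\varepsilon_i,w(z_i)\rangle$. We have $\nu_n\|\beta_n\|_R=\|\sum_i\xi_i\|_R/v_n$ and $\|\xi_i\|_R\leq C|\varepsilon_i|\one_{\{z_i\in B_R\}}$. The exponential moments of the noise give
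\[
\E\big[e^{\|\xi_i\|_R}\one_{\{z_i\in B_R\}}\big]\leq Ch^dR^d.
\]
When $v_n=1$, the triangle inequality concludes. In case (M), the $\xi_i$ are centred. We then use the inequality of Pinelis and Sakhanenko \cite{ps}: for independent centred variables in a separable Hilbert space and $t>0$,
\[
\E\cosh\Big(t\Big\|\sum_i\xi_i\Big\|\Big)\leq\prod_i\E\big(e^{t\|\xi_i\|}-t\|\xi_i\|\big).
\]
We apply it with $t=1/v_n\leq1$. Since $e^{ty}-1-ty\leq t^2(e^y-1)$ for $y\geq0$, \eqref{mgf} follows.

Let $M$ be a power of $2$. Let $\Omega_n$ be the event on which $\sum_i|\varepsilon_i|\leq Mn$ and, for every power of two $R\in[M,R_n]$, the number $R$ is insulating, $\alpha_n(B_{2R})\leq MR^d$ and $\|\beta_n\|_{2R}\leq MR^d$. By Lemma \ref{peierls} and \eqref{mgf},
\[
\Prb[\Omega_n^c]\leq e^{-(M-C)n}+\sum_{R\geq M}\Big(e^{-cNR}+3e^{-(M-C)\nu_nR^d}\Big).
\]
Since $\nu_n\leq N\leq n$, this is at most $e^{-A\nu_n}$ if $M$ and $n$ are large. We also take $M$ so large that $\vartheta^{M/2}\leq2^{-p-2}$.

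We now work on $\Omega_n$, and $e$ denotes the energy of $\phi_n$ with respect to $\alpha_n$. Set
\[
E=\cE_n(\phi_n,\phi_n)+\int|\phi_n|^2d\alpha_n,
\]
so that $e(\R^d)\leq E<\infty$. Since $X$ is bounded, all the $z_i$ lie in a box $B_{R'}$ with $2R_n\leq R'\leq CR_n$. This box contains a good cell, so \eqref{box} gives $\max_i|\phi_n(z_i)|\leq CR_n^{3m}E^{1/2}$. Taking $w=\phi_n$ in \eqref{euler} and using \eqref{bias}, we obtain
\[
E\leq v_nMh^{-d}\max_i|\phi_n(z_i)|+Cv_nE^{1/2}\leq C_MR_n^{d+5m}E^{1/2}.
\]
Hence $e(B_{2R_n})\leq C_MR_n^p$.

For a power of two $R\in[M,R_n]$, we apply \eqref{hole} with $T=\beta_n-D_n$, whose norm $\|T\|_{2R}$ is at most $C_MR^d$. By Young's inequality,
\[
e(B_R)\leq2^{-p-1}e(B_{2R})+C_MR^{6m+2d}.
\]
Thus $y_R=R^{-p}e(B_R)$ satisfies $y_R\leq y_{2R}/2+C_M$ and $y_{2R_n}\leq C_M$. By downward induction, $y_R\leq2C_M$ for all powers of two in $[M,2R_n]$. Finally, \eqref{box} gives $\|\phi_n\|_{H^m(B_{2R})}\leq C_MR^{3m+p/2}\leq C_MR^p$ for the powers of two in $[M,R_n]$. The other values of $R$ follow by monotonicity. $\blacksquare$

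\subsubsection{Proof of Lemma \ref{data}}

For $(u,v)\in\mathcal W$, the variable $\nu_n\Xi_n(u,v)$ is a sum of $n$ independent copies of
\[
Z=v_n^{-1}\langle u(z_1),\varepsilon_1\rangle+v_n^{-2}v(z_1).
\]
We have
\[
\E\,e^Z-1=h^d\int\big[\E(e^Z|X_1=x_n+hz)-1\big]g(x_n+hz)\,dz=\frac{h^d}{v_n^2}\Big(\int\psi(u,v)\,dz+o(1)\Big).
\]
In cases (L) and (O), the last equality is dominated convergence. In case (M), it follows from a second order Taylor expansion. Indeed, for $X_1$ near $x$, the variable $\varepsilon_1$ is conditionally centred, its conditional covariance tends to $\Sigma_x$, and its conditional exponential moments are bounded. Therefore
\begin{equation}\label{cum}
\lim_{n\to\infty}\nu_n^{-1}\log\E\,e^{\nu_n\Xi_n(u,v)}=\int\psi(u(z),v(z))\,dz.
\end{equation}
The limit is finite and differentiable on every finite-dimensional subspace of $\mathcal W$. The G\"artner-Ellis and Dawson-G\"artner theorems (\cite{dz}, Corollary 4.6.11) give a LDP with good rate function
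\[
\xi\mapsto\sup_{(u,v)\in\mathcal W}\Big\{\xi(u,v)-\int\psi(u,v)\,dz\Big\}.
\]
If this supremum is finite, then $\xi$ is bounded for the sup-norm on the functions supported in any given box. It thus extends to a vector Radon measure, and the supremum may be taken over all continuous compactly supported $(u,v)$. Since $\psi$ is finite and convex, this supremum equals $\int\psi^*(b,a)$ when $\xi$ has a density $(b,a)$, and is infinite otherwise (Rockafellar \cite{rock2}). $\blacksquare$

\subsection{Proof of Proposition \ref{master}}

i) Take $\alpha=a\,dz$. By \eqref{finite}, $\int_Q|a-g_x|\to0$ as the cell $Q$ goes to infinity. Hence $\sup_Q\alpha(Q)<\infty$ and, by \eqref{crit}, all but finitely many cells are good. The Sobolev inequality in each cell gives $e(\R^d)\leq C\|\phi\|_{H^m}^2$. The converse inequality follows from Lemma \ref{decay} i), applied to the good cells and to one large box containing the others.

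By \eqref{finite}, the right-hand side of \eqref{limit} is a continuous form on $H^m$. The Riesz representation theorem provides $\phi\in H^m$ satisfying \eqref{limit} for all $w\in H^m$.

Now consider the difference of two solutions of polynomial growth. Its energy $e(B_R)$ is bounded by a polynomial in $R$. All large powers of two are insulating, so \eqref{hole} with $T=0$ gives $e(B_R)\leq\vartheta^{R/2}e(B_{2R})\to0$. Thus $e(\R^d)=0$, and the difference vanishes.

ii) The embedding of $H^m(B_R)$ in $C(\overline{B_R})$ is compact. By Lemma \ref{tight}, the restrictions of $\phi_n$ to each box are therefore exponentially tight. So is each coordinate of $\Xi_n$, by \eqref{cum}. Exponential tightness of sequences passes to countable products of Polish spaces and to their closed subsets. Hence $(\Xi_n,\phi_n)$ is exponentially tight in $\mathcal X\times C(\R^d,\R^q)$.

By Puhalskii's theorem (\cite{puh}; see also \cite{dz}, Lemma 4.1.23), every subsequence has a further subsequence that satisfies a LDP with some good rate function $H'$. The contraction principle and Lemma \ref{data} give
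\begin{equation}\label{marg}
\inf_\phi H'(\xi,\phi)=H(\xi).
\end{equation}

Suppose that $H'(\xi,\phi)<A<\infty$. Then $\xi=(b,a)$ with $H(b,a)<\infty$. By the lower bound of the LDP, each neighbourhood of $(\xi,\phi)$ has probability larger than $e^{-A\nu_n}$ for large $n$ in the subsequence. Along a further subsequence, we can therefore choose outcomes in the events $\Omega_n$ of Lemma \ref{tight} for which \eqref{euler} holds and $(\Xi_n,\phi_n)\to(\xi,\phi)$.

For these outcomes, $\phi_n\to\phi$ locally uniformly and weakly in each $H^m(B_R)$, and $\phi$ has polynomial growth. The measures $\alpha_n$ are locally bounded and converge to $a\,dz$ on $\mathcal W_0$, hence vaguely. We may thus pass to the limit in every term of \eqref{euler} for $w\in\mathcal W_0^q$. This gives \eqref{limit} for these $w$, and then for all $w\in C_c^\infty$ by density. By i), $\phi=S(b,a)$.

In view of \eqref{marg}, $H'(\xi,\phi)$ equals $H(\xi)$ if $H(\xi)<\infty$ and $\phi=S(\xi)$, and is infinite otherwise. It does not depend on the subsequence, so the whole sequence satisfies the LDP with good rate function $H'$. Projecting on the second coordinate proves ii). $\blacksquare$

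\medskip
We record a consequence. The closed sets $\{\phi:\sup_{|z|\leq t}|\phi(z)|\geq\delta-t\}$ decrease to $\{\phi:|\phi(0)|\geq\delta\}$ as $t\downarrow0$. Since the rate function is good, its infima over these sets converge. For every sequence $t_n\to0$, we thus have
\begin{equation}\label{window}
\limsup_{n\to\infty}\frac1{\nu_n}\log\Prb\Big[\sup_{|z|\leq t_n}|\phi_n(z)|\geq\delta-t_n\Big]\leq-\inf\big\{H(b,a):|S(b,a)(0)|\geq\delta\big\}.
\end{equation}

\subsection{Proof of Theorems \ref{ldp} and \ref{mdp} and of Corollary \ref{unif}}

\subsubsection{Proof of Theorem \ref{ldp}}

We use case (L). The functions $\phi_n$ and $\hat r_n(x_n+h\,\cdot)-r(x)$ coincide on nonrandom boxes that exhaust $\R^d$, so they satisfy the same LDP. It remains to identify the rate function of Proposition \ref{master}.

When $H(b,a)<\infty$, the relation $S(b,a)=\phi$ means that $\phi\in H^m$ and $(-\Delta)^m\phi=b-a\phi$. By \eqref{lagr}, $L_x(\zeta,\cdot)$ is the Fenchel-Legendre transform of $u\mapsto\psi(u,-\langle u,\zeta\rangle)$. Since $\psi$ is finite, the formula for the transform of a composition with a linear map (\cite{rock1}, Theorem 16.3) gives
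\[
L_x(\zeta,\eta)=\min\{\psi^*(b,a):b-a\zeta=\eta\}.
\]
Hence $H(b,a)\geq I_x(\phi)$ whenever $S(b,a)=\phi$. Conversely, let $I_x(\phi)<\infty$. A measurable selection of minimizers at $(\zeta,\eta)=(\phi(z),(-\Delta)^m\phi(z))$ yields a pair with $H(b,a)=I_x(\phi)$ and $S(b,a)=\phi$. The rate function is therefore $I_x$.

The pointwise LDP follows by contraction under $\phi\mapsto\phi(0)$. If $J_x(s)=0$, then $s=S(b,a)(0)$ for a pair with $H(b,a)=0$. This forces $(b,a)=(0,g_x)$ a.e., and so $s=0$. $\blacksquare$

\subsubsection{Proof of Corollary \ref{unif}}

The lower bound follows from Theorem \ref{ldp} at each point of $\mathcal C$. For the upper bound, cover $\mathcal C$ by $O(h^{-2d})=e^{o(N)}$ balls of radius $h^2$ centred in $\mathcal C$. Let $x_n$ be the centre of a ball that maximizes the probability that $|\hat r_n-r|\geq\delta$ somewhere on its intersection with $\mathcal C$. From any subsequence we extract another along which $x_n\to x\in\mathcal C$. Since $r$ is continuous at $x$, \eqref{window} applies to this ball, and its right-hand side is $-\inf_{|s|\geq\delta}J_x(s)$. A union bound concludes. $\blacksquare$

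\subsubsection{Proof of Theorem \ref{mdp}}

We use case (M) with $x_n=x$. Here $H(b,a)=(2g_x)^{-1}\int b^T\Sigma_x^{-1}b$ if $a=g_x$ a.e., and $H(b,a)=\infty$ otherwise. Solving $(-\Delta)^m\phi+g_x\phi=b$ by Fourier transform gives $S(b,g_x)(0)=g_x^{-1}\int K_xb$. Under the constraint $\int K_xb=g_xs$, the Cauchy-Schwarz inequality shows that $H$ is minimal at $b=g_xsK_x/\int K_x^2$. Its value there is $G_x(s)$, and the contraction principle concludes. $\blacksquare$

\subsection{Proof of Theorems \ref{growth} and \ref{minimax}}

Both proofs use two inequalities. For the first one, let $\Lambda_x(u)=\sigma^2|u|^2/2$, in case (L) or (O). Let $H(b,a)<\infty$, $\phi=S(b,a)$ and $0<t<2$. We integrate the inequality $\psi^*(b,a)\geq\langle u,b\rangle+va-\psi(u,v)$ with $u=t\phi/\sigma^2$ and $v=-t|\phi|^2/\sigma^2$. All the terms are integrable by \eqref{finite}, because $\phi\in L^2\cap L^\infty$. Using \eqref{limit} with $w=\phi$, we obtain
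\begin{equation}\label{key}
H(b,a)\geq\frac t{\sigma^2}\big[\cE(\phi)+D(\phi)\big]+g_x\int\Big(1-e^{-t(2-t)|\phi|^2/2\sigma^2}\Big)dz.
\end{equation}

The second inequality states that, for scalar $\varphi\in H^m$ with $\varphi(0)>0$,
\begin{equation}\label{level}
\cE(\varphi)^\gamma\,\lambda\{|\varphi|\geq\varphi(0)/4\}\geq c\,\varphi(0)^{2\gamma}.
\end{equation}
By homogeneity and dilation invariance, we may assume that $\varphi(0)=1$ and that $\cE(\varphi)$ is a fixed small constant. Then \eqref{poinc} gives $P\in\Pi$ with $|\varphi-P|\leq1/4$ on $[0,1]^d$. On this cube, $\max|P|\geq3/4$ and $|\nabla P|\leq C\max|P|$. Hence $|P|\geq1/2$, and so $|\varphi|\geq1/4$, on a set whose measure is bounded below. This proves \eqref{level}.

It follows from \eqref{level} that $\Theta(\delta)$ and the infimum in \eqref{ac} are positive. A compactly supported test function shows that they are finite.

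\subsubsection{Proof of Theorem \ref{growth}}

We are in case (L), so that $D=0$. Set $R=|s|^{1/m}$.

\paragraph{Upper bound.} For $a>0$, a direct computation gives
\[
\psi^*(b,a)=a\log(a/g_x)-a+g_x+\frac{|b|^2}{2\sigma^2a},
\]
and $\psi^*(0,0)=g_x$. Let $\varphi\in H^m$ satisfy $\varphi(0)=1$, and suppose that the open set $U=\{\varphi\neq0\}$ has finite measure. Let $\mathcal V$ be the space of scalar $w\in H^m$ that vanish a.e. outside $U$, and set
\[
k=\min\{\cE(w):w\in\mathcal V,\ w(0)=1\}.
\]
By Proposition \ref{master} i), applied with $a=g_x\one_{U^c}$, the form $\cE(w)+g_x\int_{U^c}w^2$ is equivalent to $\|w\|^2_{H^m}$. The minimum is thus attained, and $0<k\leq\cE(\varphi)$.

Let $Q=[0,1)^d$, which lies in $RU$ for large $R$. For $\tau>0$, take
\[
a=g_x\one_{(RU)^c}+kR^{d-2m}\one_Q,\qquad b=2\tau s\,kR^{d-2m}\one_Q.
\]
By a change of variables, $S(b,a)(z)=\tau s\,w_R(z/R)$, where $w_R$ minimizes
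\[
\cE(w)+g_xR^{2m}\int_{U^c}w^2+k\int_Q\big(w(z/R)-2\big)^2dz
\]
over $H^m$. The minimum is at most $4k$, so $(w_R)$ is bounded in $H^m$. Weak convergence in $H^m$ implies locally uniform convergence. As $R\to\infty$, any weak limit point therefore belongs to $\mathcal V$ and, by lower semicontinuity, minimizes $\cE(w)+k(w(0)-2)^2$ on $\mathcal V$. Its value at $0$ minimizes $y\mapsto ky^2+k(y-2)^2$, so it equals $1$. Hence $w_R(0)\to1$.

We choose $\tau=1/w_R(0)$, so that $S(b,a)(0)=s$. For large $R$, we have $a\leq g_x$ everywhere. Since $|s|^2=R^{2m}$, we get
\[
J_x(s)\leq H(b,a)\leq R^d\Big(g_x\lambda(U)+\frac{2\tau^2k}{\sigma^2}\Big).
\]
As $\tau\to1$ and $k\leq\cE(\varphi)$, this is the upper bound in \eqref{ac}.

\paragraph{Lower bound.} Let $|s_j|\to\infty$ be a sequence that realizes the lower limit, and set $R_j=|s_j|^{1/m}$. Choose $\phi^j=S(b_j,a_j)$ with $\phi^j(0)=s_j$ and $H(b_j,a_j)=J_x(s_j)$. Set $\varphi_j(z)=\langle\phi^j(R_jz),s_j\rangle/|s_j|^2$. Then $\varphi_j(0)=1$ and, by \eqref{key},
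\begin{equation}\label{resc}
R_j^{-d}J_x(s_j)\geq\frac t{\sigma^2}\cE(\varphi_j)+g_x\int\Big(1-e^{-t(2-t)|s_j|^2\varphi_j^2/2\sigma^2}\Big)dz.
\end{equation}
The left-hand side is bounded, hence so are $\cE(\varphi_j)$ and $\lambda\{|\varphi_j|>1\}$.

On a fixed large box, $\varphi_j$ is the sum of a polynomial $P_j\in\Pi$ and of a term that is bounded in $H^m$. The $P_j$ are then uniformly bounded on subsets of half the measure of the box. They must be bounded in $\Pi$: otherwise, a limit of $P_j/\|P_j\|$ would be a nonzero polynomial vanishing on a set of positive measure. A subsequence of $(\varphi_j)$ thus converges locally uniformly, and weakly in $H^m_{\rm loc}$, to some $\varphi$ with $\varphi(0)=1$. Lower semicontinuity and Fatou's lemma in \eqref{resc} give
\[
\lim_{j\to\infty}R_j^{-d}J_x(s_j)\geq\frac t{\sigma^2}\cE(\varphi)+g_x\lambda\{\varphi\neq0\}.
\]
Proposition \ref{master} i), applied with $a=g_x\one_{\{\varphi=0\}}$, shows that $\varphi\in H^m$. Letting $t\uparrow2$ ends the proof. $\blacksquare$

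\subsubsection{Proof of Theorem \ref{minimax}}

Write $\Theta=\Theta(\delta)$, and define $\rho>0$ by
\begin{equation}\label{rho}
\rho^{2\gamma+2}=2\gamma\sigma^2g_0\Theta.
\end{equation}
Since $\gamma+1=2m/(2m-d)$, the choice \eqref{tuning} means that $h^{2m-d}\rho_n^2=\rho^2$. Thus $r\in\mathcal F_n$ if and only if $\cE(r(x+h\,\cdot))\leq\rho^2$. Moreover, $N=n(\rho/\rho_n)^{2\gamma}$ and (A3) holds. We must show that, at speed $N$, the exponent is $g_0\Theta\rho^{-2\gamma}$.

\paragraph{Lower bound for every estimator.} Let $x\in\mathcal C$ satisfy $g(x)=g_0$, and let $\varphi\in H^m$ be scalar with $\varphi(0)=\delta$. After a dilation, $\cE(\varphi)=\rho^2$. For a unit vector $\theta\in\R^q$, the two functions $r_\pm=\pm\varphi((\cdot-x)/h)\theta$ belong to $\mathcal F_n$, and $|r_+(x)-r_-(x)|=2\delta$. Every estimator is therefore at distance at least $\delta$ from one of these two values.

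Given the design, the two models are Gaussian shifts. The least mean error probability of a test between them is $\overline\Phi(V)$, where $V^2=\sigma^{-2}\sum_i\varphi((X_i-x)/h)^2$ and $\overline\Phi$ is the standard Gaussian tail. For $t>0$, there is $c_t>0$ such that $\overline\Phi(y)\geq c_te^{-(1+t)y^2/2}$ for all $y\geq0$. By Jensen's inequality,
\[
\max_\pm\Prb_{r_\pm}\big[|\tilde r_n(x)-r_\pm(x)|\geq\delta\big]\geq\E\,\overline\Phi(V)\geq c_t\big(\E\,e^{-V^2/2}\big)^{1+t}.
\]
Now
\[
\E\,e^{-V^2/2}=\Big(1-h^d\int\big(1-e^{-\varphi^2/2\sigma^2}\big)g(x+hz)\,dz\Big)^n.
\]
By dominated convergence, $N^{-1}\log\E\,e^{-V^2/2}\to-g_0\int(1-e^{-\varphi^2/2\sigma^2})$. We let $t\downarrow0$ and optimize over $\varphi$. The lower limit of $N^{-1}$ times the logarithm of the minimax error probability is thus at least $-g_0\Theta\rho^{-2\gamma}$.

\paragraph{Upper bound for the spline.} By assumption, $\mathcal C$ is covered by $e^{o(N)}$ balls of radius $h^2$ centred in $\mathcal C$. Choose $\bar r_n\in\mathcal F_n$ and one of these balls, with centre $x_n$, so as to maximize within a factor $2$ the probability under $\bar r_n$ that $|\hat r_n-\bar r_n|\geq\delta$ somewhere on the ball. It suffices to bound this probability.

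From any subsequence we extract another along which $x_n\to x\in\mathcal C$ and $\nabla^m[\bar r_n(x_n+h\,\cdot)]$ converges weakly to some $F$ with $\|F\|_{L^2}\leq\rho$. We are then in case (O). By \eqref{window}, it remains to prove that
\begin{equation}\label{goal}
H(b,a)\geq g_0\Theta\rho^{-2\gamma}\qquad\mbox{whenever }\phi=S(b,a)\mbox{ satisfies }|\phi(0)|\geq\delta.
\end{equation}

Set $y=\cE(\phi)^{1/2}>0$, so that $D(\phi)\geq-\rho y$. The scalar function $\varphi=\delta\langle\phi,\phi(0)\rangle/|\phi(0)|^2$ satisfies $\varphi(0)=\delta$, $|\varphi|\leq|\phi|$ and $\cE(\varphi)\leq y^2$. By \eqref{theta},
\[
\int\big(1-e^{-|\phi|^2/2\sigma^2}\big)dz\geq\Theta y^{-2\gamma}.
\]
We now apply \eqref{key} with $t=1$. Since $g_x\geq g_0$, we obtain
\[
H(b,a)\geq\frac{y^2-\rho y}{\sigma^2}+g_0\Theta y^{-2\gamma}.
\]
The right-hand side is a convex function of $y>0$. Its derivative at $y=\rho$ is $\rho/\sigma^2-2\gamma g_0\Theta\rho^{-2\gamma-1}$, which vanishes by \eqref{rho}. Its minimum is therefore its value at $\rho$, namely $g_0\Theta\rho^{-2\gamma}$. This proves \eqref{goal} and the theorem. $\blacksquare$

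\subsection{Proof of Proposition \ref{nw}}

Set $K_i=K((x-X_i)/h)$, $U_n=N^{-1}\sum_i(Y_i-r(x))K_i$ and $V_n=N^{-1}\sum_iK_i$. Then $r_n(x)-r(x)=U_n/V_n$ when $V_n\neq0$. As in Lemma 1 of \cite{mpt}, the computation leading to \eqref{cum} and the G\"artner-Ellis theorem give a LDP for $(U_n,V_n)$ with speed $N$. Its rate function is the Fenchel-Legendre transform of $(u,v)\mapsto\int\psi(uK,vK)\,dz$, with $\psi$ as in case (L). At the point $(\int Kb,\int Ka)$, this rate function is at most $H(b,a)$.

Choose a set $A\subset\{K<0\}$ with $0<\lambda(A)<\infty$. Since $\Sigma_x\neq0$, there is $u_0$ with $\nabla\Lambda_x(u_0)\neq0$. For $t>0$, let $(b,a)=(t\nabla\Lambda_x(u_0),t)$ on $A$ and $(b,a)=(0,g_x)$ elsewhere. The value on $A$ is $\nabla\psi(u_0,v)$ with $v=\log(t/g_x)-\Lambda_x(u_0)$, so $H(b,a)$ is finite and continuous in $t$.

The integral $\int Ka=g_x\int_{A^c}K-t\int_A|K|$ vanishes at exactly one value $t_0>0$, and $\int Kb\neq0$ there. As $t\uparrow t_0$, the ratio $|\int Kb|/\int Ka$ tends to infinity while $H(b,a)$ stays bounded. The proposition follows from the lower bound of the LDP, applied to the open sets $\{(U,V):V>0,\ |U|>\delta V\}$. $\blacksquare$

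\end{document}
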